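# Ultra High Dimensional Sure Screening with Endogenous Covariates: The Minimal Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the sparse regression model of Fan and Liao, only the important covariates are exogenous. We ask how strong their coefficients must be before any covariate can safely be discarded. For $n$ observations, $p$ well-conditioned covariates and $s$ important ones, with $s\log p=o(n)$, the answer in units of the noise level is
$$\sqrt{(\log p)/n}+\min\{\sqrt{s/n},\ n^{-1/4}\},$$
up to powers of $\log n$ in the second term. That term is absent under exogeneity. Below it, no screening rule does asymptotically better than one that ignores the data, even if the model is assumed to be over-identified. Above the threshold, an explicit procedure that uses no instruments keeps all the important covariates in a set whose size does not depend on $p$. When $s$ and the signal scale as powers of $n$, the logarithm of this size is optimal, including its leading constant, and further data cannot improve it.

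**Keywords:** Sure screening, Endogenous variable, Minimal signal, Minimax lower bound, Over-identification

**JEL Classification Numbers:** C52, C55

## 1 Introduction

A regression with far more candidate covariates than observations is usually analyzed in two stages. A screening rule first removes most of the candidates, and a more refined method is applied to the rest. The first stage must have the *sure screening property* (Fan and Lv (2008)): with high probability it loses no important covariate.

Fan and Liao (2011, 2014) pointed out that a large pool of covariates is unlikely to be uncorrelated with the regression error. The linear case of their model is
$$y=\mathbf x^T\beta_0+\epsilon,\qquad E(\epsilon\mid \mathbf x_S)=0,\tag{1.1}$$
where $S$ is the support of $\beta_0$ and the other covariates may depend on $\epsilon$. They proved that penalized least squares is inconsistent in this model. They also proved that a penalized GMM criterion has a local minimizer with the oracle property, under conditions that include a minimal signal of larger order than $s/\sqrt n$. Minimizing that criterion globally involves a search over supports, so a preliminary screening would be valuable. Two examples show what can go wrong.

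**Example 1.1** (A hidden important covariate). Let $x_1,x_2,x_3$ be jointly normal and standardized, with $Ex_1x_2=Ex_2x_3=1/2$ and $Ex_1x_3=0$. Let $y$ equal $x_1$ plus independent normal noise. Then
$$y=\tfrac23x_2-\tfrac13x_3+\epsilon$$
with $\epsilon$ independent of $(x_2,x_3)$. Hence (1.1) holds with $S=\{2,3\}$, and $x_1$ is endogenous. The important covariate $x_3$ is uncorrelated with $y$ and has coefficient zero in the full regression. Marginal screening and least squares both miss it.

**Example 1.2** (A common factor). Let $x_j=y+z_j$, where $y,z_1,\dots,z_p$ are independent standard normal variables. Then $E(y\mid x_j)=x_j/2$ for every $j$. Any covariate could be the important one, and none can be discarded at any sample size.

The second example shows that the largest eigenvalue of the design has to be restricted, so we work with a bounded condition number. Our question is the following. *How strong must the signal be before a covariate can be discarded in model (1.1)?*

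Let $d$ be the smallest nonzero coefficient in absolute value, and let $\sigma^2$ bound the error variance. When $s\log p=o(n)$, we show that the threshold is
$$\frac d\sigma\approx\sqrt{\frac{\log p}{n}}+\min\Big\{\sqrt{\frac sn},\ n^{-1/4}\Big\},\tag{1.2}$$
up to powers of $\log n$ in the second term. The first term is the familiar one for exogenous designs (Wainwright (2009)). The second is the cost of endogeneity, and it is present for every condition number larger than one.

Below the second term, a rule with coverage $1-\alpha$ must keep about $(1-\alpha)p$ covariates on average. It must do so even when the data come from an exogenous model with one strong covariate. Above (1.2), a procedure that we call *layered screening* keeps a number of covariates that is free of $p$. We also find the leading term of the logarithm of this number and show that no rule improves on it.

To our knowledge, earlier screening theory does not cover (1.1). Fan and Lv (2008) assume that every important covariate is marginally correlated with the response. Wang (2009), Ke, Jin and Fan (2014) and He et al. (2019) avoid this assumption, but take the whole pool to be exogenous. So does Verzelen (2012) in his lower bounds for dimension reduction. Endogenous unimportant covariates are central to invariant prediction (Peters, Bühlmann and Meinshausen (2016), Gu et al. (2025)), which relies on several environments.

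The closest available guarantee comes from Kuchibhotla et al. (2018), who show that least squares is accurate to order $\sqrt{s(\log p)/n}$ in all submodels of size $s$ at once. If $d$ exceeds this order, one can fit every submodel and keep those whose coefficients are all large, though with no bound on how many covariates survive. In (1.2) the product $s\log p$ becomes a sum, and the dependence on $s$ stops at $s=\sqrt n$.

Several of our tools are borrowed. Counting large correlations by Bessel's inequality is classical; see Tosh et al. (2021). Kelner et al. (2023) iterate such a count to grow a set of covariates, in a different problem with known covariance and exogenous noise. The decay rate in Section 3 is that of Demko, Moss and Smith (1984) for inverses of band matrices, and we derive it with the exponential weights of Combes and Thomas (1973). Our use of Hadamard vectors as addresses resembles Bernstein and Vazirani (1997) and Ambainis and de Wolf (2014). The impossibility proof uses the second moment method, as in Ingster, Tsybakov and Verzelen (2010).

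Section 2 sets up the problem and states the main result. Section 3 defines layered screening and gives the sufficient condition. Section 4 gives the necessary conditions, and Section 5 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $|\beta|_0$ for the number of nonzero entries of $\beta$, and $\|v\|_{(m)}$ for the Euclidean norm of the $m$ entries of $v$ that are largest in absolute value. The sub-Gaussian norm is $\|Z\|_{\psi_2}=\inf\{u>0:E\exp(Z^2/u^2)\le2\}$. The letter $C$ denotes positive constants that depend only on the numbers $\kappa,\nu,\delta$ introduced below.

## 2 Sure Screening under Endogeneity

### 2.1 The model

Fix $\kappa>1$, $\nu\ge2\sqrt\kappa$ and $\alpha\in(0,1/2]$. We observe $n$ independent copies of $(y,\mathbf x)\in\mathbb R\times\mathbb R^p$ with law $P$, where $p\ge2$.

**Assumption 2.1.** *The eigenvalues of $\Sigma=E\mathbf x\mathbf x^T$ lie in $[1,\kappa]$.*

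**Assumption 2.2.** *Model (1.1) holds with $|S|\le s$, $E\epsilon^2\le\sigma^2$, and $|\beta_{0j}|\ge d$ for all $j\in S$.*

**Assumption 2.3.** *$\|\epsilon\|_{\psi_2}\le\nu\sigma$, and $\|u^T\mathbf x\|_{\psi_2}\le\nu\|u\|$ for all $u\in\mathbb R^p$.*

The lower eigenvalue bound is a normalization of scale. The matrix $\Sigma$ is unknown and need not be sparse. There is no upper bound on the coefficients or on the number of endogenous covariates. For centered Gaussian laws, the first two assumptions imply the third.

Let $\mathcal P$ be the set of pairs $(P,\beta_0)$ that satisfy these assumptions. A screening rule $\hat M\subset\{1,\dots,p\}$, possibly randomized, is *valid* if $P(S\subset\hat M)\ge1-\alpha$ for every pair in $\mathcal P$. The minimax screening size is
$$\mathcal N_n=\inf_{\hat M\text{ valid}}\ \sup_{(P,\beta_0)\in\mathcal P}E|\hat M|.$$
The rule that keeps everything with probability $1-\alpha$, and nothing otherwise, is valid. Hence $\mathcal N_n\le(1-\alpha)p$.

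Define
$$K=\frac{\sigma^2}{d^2},\qquad t=\min\{s,K\},\qquad\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},$$
and assume $K\ge3$ and $s\ge1$. The sizes of screened sets will be expressed through
$$\lambda=\max\Big\{1,\frac t{\log K}\Big\},\qquad\Psi=\frac{\log\lambda\cdot\log(K^2/\lambda)}{4\theta}\le\frac{\log^2K}{4\theta}.$$

### 2.2 The minimal signal

The following theorem summarizes the finite sample results of Sections 3 and 4.

**Theorem 2.1** (Phase transition). *Let $s\asymp n^a$, $d/\sigma\asymp n^{-b}$ and $\log p\asymp n^c$, where $a,b,c>0$ and $a+c<1$. Put $b^*=\max\{(1-a)/2,\,1/4\}$.*

*(i) If $b>b^*$, then $\mathcal N_n=(1-\alpha-o(1))\,p$.*

*(ii) If $b>(1-c)/2$, then $\mathcal N_n=p^{1-o(1)}$.*

*(iii) If $b<b^*$ and $b<(1-c)/2$, then, with $a'=\min\{a,2b\}$,*
$$\log\mathcal N_n=(1+o(1))\,\frac{a'(4b-a')}{4\theta}\,\log^2n.$$

Part (ii) is the classical obstruction. Part (i) is due to endogeneity. For instance, take $s=n^{1/2}$, $\log p=n^{1/10}$ and $d/\sigma=n^{-1/3}$. With an exogenous Gaussian design, $S$ can be recovered exactly. In model (1.1), no rule improves on ignoring the data.

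The reason is as follows. An important covariate may be tied to the rest of the model only by a correlation of order $d/\sigma$ with one linear combination of about $t$ other covariates. The law of the data need not reveal which combination it is, and there can be exponentially many candidates. A pure noise covariate has a sample correlation of order $\sqrt{t/n}$ with one of them. Thus $n$ must exceed about $Kt$, which gives the second term of (1.2).

The minimum in $t$ also has a simple source. Two coefficient vectors compatible with the same law are within distance $2\sigma$, so their supports differ in at most $4K$ places.

## 3 Layered Screening

### 3.1 Definition

The procedure starts from a rough pilot $\beta^\circ$ with
$$|\beta^\circ|_0\le s,\qquad\|\beta^\circ-\beta_0\|\le12\sigma.\tag{3.1}$$
The pilot need not be consistent, and its support may miss $S$ entirely. We treat it as fixed until Section 3.3. Its scaled residual is added as a variable with index $0$:
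$$x_0=(y-\mathbf x^T\beta^\circ)/R,\qquad R=13\sqrt\kappa\,\sigma,\qquad M_0=\{0\}\cup\operatorname{supp}\beta^\circ.$$
By (3.1), $Ex_0^2\le1$.

Let $\Gamma_{jl}=Ex_jx_l$ for $1\le j\le p$ and $0\le l\le p$, and let $\bar t=\lfloor\min\{s,144K\}\rfloor$. The *score* of covariate $j$ against a set $M\supset M_0$ is
$$D(j,M)=\max\big\{\|\Gamma_{j,M_0}\|,\ \|\Gamma_{j,M}\|_{(\bar t)}\big\}.$$

Fix $\delta\in(0,1)$ and define the tuning constants
$$\vartheta=\frac\theta{1+\delta},\qquad\gamma=\cosh^2\frac\vartheta2-\kappa\sinh^2\frac\vartheta2,\qquad\mu=4e^{2\vartheta},\qquad\eta=\frac{\gamma e^{-2\vartheta}}8,$$
$$B=2R\Big(1+\frac{2e^\vartheta(1+\kappa)}\gamma\Big),\qquad\xi=\frac{\gamma(1-e^{-\vartheta})\,d}{8B},\qquad L=\Big\lfloor\frac{\log(B/d)}\vartheta\Big\rfloor.$$
Here $\gamma>0$, because $\tanh(\theta/2)=\kappa^{-1/2}$. The orders are $B\asymp\sigma$, $\xi\asymp K^{-1/2}$ and $L\asymp\log K$. The thresholds are
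$$\tau_i=\tfrac12(1-2^{-\delta})\,\eta^2\,2^{-(1+\delta)i},\qquad i=0,1,\dots$$

Given a *profile* $r=(r_1,\dots,r_L)$ of nonnegative integers, we add covariates in $L$ layers:
$$A_k(j)=\sum_{i=0}^{k-1}\mu^{k-1-i}D(j,M_i)^2,\qquad M_k=M_{k-1}\cup\{j:A_k(j)\ge\tau_{r_k}\}.\tag{3.2}$$
We write $M_k(r)$ when the profile matters. The number $2^{r_k}$ is a guess at how many important covariates enter in layer $k$. The profiles to be tried are
$$\mathcal R=\Big\{r:\ \sum_{k=1}^L(2^{r_k}-1)\le\bar t,\quad2^{r_k}-1\le(B/d)^2e^{-2\vartheta k}\text{ for all }k\Big\}.$$
Finally, let
$$M^*=\bigcup_{r\in\mathcal R}M_L(r),\qquad\bar N=(s+1)\sum_{r\in\mathcal R}\prod_{k=1}^L\Big(\mu+1+\frac{\kappa^2}{\tau_{r_k}}\Big).$$

### 3.2 Sure screening property

We first give a deterministic result that does not depend on how the scores are estimated. Call a nonnegative function $\hat D$ *accurate* if
$$D(j,M)-2\xi\le\hat D(j,M)\le D(j,M)\quad\text{for all }j\text{ and all }M_0\subset M\subset M^*.\tag{3.3}$$
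Let $\hat A_k$ and $\hat M_k(r)$ be obtained from (3.2) with $\hat D$ in place of $D$.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 and condition (3.1) hold. Then:*

*(i) $\sum_{r\in\mathcal R}|M_L(r)|\le\bar N\le sK^C\exp\{(1+5\delta)\Psi\}$.*

*(ii) If $\hat D$ is accurate, then $\hat M_k(r)\subset M_k(r)$ for all $k$ and all $r\in\mathcal R$, and $S\subset\hat M_L(r)$ for some $r\in\mathcal R$.*

For a suitable profile, the layers make the covariance matrix of the important covariates nearly block tridiagonal. The equations $E\epsilon\mathbf x_S=0$ then force the coefficients to decay geometrically from layer to layer. No nonzero coefficient is smaller than $d$, so none is left after $L$ layers. These equations are the only form of exogeneity that the proof uses.

### 3.3 Implementation

Split the data into three parts of size $n_1=\lfloor n/3\rfloor$.

1. On the first part, minimize $\|\beta\|_1$ subject to $n_1^{-1}\sum_i(y_i-\mathbf X_i^T\beta)^2\le2\sigma^2$, as in Candès, Romberg and Tao (2006). Let $\beta^\circ$ keep the $s$ largest entries of a solution in absolute value. If the program is infeasible, set $\beta^\circ=0$.
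2. Let $\hat\Gamma^{(2)}$ and $\hat\Gamma^{(3)}$ be the sample versions of $\Gamma$ on the other two parts. Set $\hat D=(\tilde D-\xi)_+$, where
$$\tilde D(j,M)=\max\Big\{\big\langle\hat\Gamma^{(2)}_{j,M_0},\hat\Gamma^{(3)}_{j,M_0}\big\rangle_+^{1/2},\ \big\|\hat\Gamma^{(2)}_{j,M}\big\|_{(\bar t)}\Big\}.$$
3. Return $\hat M=\bigcup_{r\in\mathcal R}\hat M_L(r)\setminus\{0\}$. If at any point the sizes of the sets, summed over profiles, exceed $\bar N$, stop and return the empty set.

Only the columns of $\hat\Gamma$ that belong to retained variables are needed. Steps 2 and 3 therefore take $O(np\bar N)$ operations.

**Theorem 3.2** (Sufficient condition). *Suppose Assumptions 2.1–2.3 hold. There is a constant $C$ such that, if*
$$n\ge C\big\{Kt\log^2(sK)+(K+s)\log(p/\alpha)\big\},\tag{3.4}$$
*then $P(S\subset\hat M)\ge1-\alpha$. Moreover, $|\hat M|\le sK^C\exp\{(1+5\delta)\Psi\}$ always.*

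The terms $t$ and $\log p$ are added in (3.4) because accuracy is needed only on subsets of $M^*$, whose size is free of $p$. The inner product across two subsamples removes the bias in estimating $\|\Gamma_{j,M_0}\|^2$. This is what replaces $Ks$ by $Kt$ and produces the rate $n^{-1/4}$.

**Remark 3.1.** If $\Sigma$ is known, only column $0$ of $\Gamma$ has to be estimated. The plug-in score then has error at most $\max_j|\hat\Gamma_{j0}-\Gamma_{j0}|$, and the first term of (3.4) can be dropped. The second term of (1.2) thus arises from endogeneity and an unknown design together. Cai and Guo (2017) found a related gap between known and unknown designs for confidence intervals.

## 4 Necessary Conditions

### 4.1 A family of Gaussian designs

The lower bounds rest on designs in which many supports satisfy Assumption 2.2 at once. Fix a depth $H$, positive integers $g_1,\dots,g_H$, and powers of two $m_1,\dots,m_H\ge2$.

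A *block* of level $k$ is a set of $m_k$ covariates, equipped with an orthonormal Hadamard basis. One basis vector is constant. The other $m_k-1$, called *contrasts*, equal $m_k^{-1/2}$ on half of the block and $-m_k^{-1/2}$ on the other half. A *group* of level $k$ is a union of $g_k$ disjoint blocks. Its *mean vector* is the unit vector that is constant and positive on the group and zero elsewhere.

There is one group of level 1. For $k<H$, each contrast $h$ of level $k$ has its own new group of level $k+1$. If $\chi$ is the mean vector of that group, we call $(h,\chi)$ a *link*. One further covariate $x_o$, with coordinate vector $\mathbf e_o$, is joined to the group of level 1 by the link $(-\mathbf e_o,\chi)$. All remaining covariates are called *free*.

With $\kappa_\pm=(\kappa\pm1)/2$, set
$$\Sigma=\kappa_+I-\kappa_-J,\qquad J=\sum_{\text{links }(h,\chi)}(h\chi^T+\chi h^T).$$
Let $P_0$ be the law under which
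$$\mathbf x\sim N(0,\Sigma),\qquad y=\frac{\sigma}{\sqrt{2\kappa_+}}\,x_o+\epsilon_0,\tag{4.1}$$
where $\epsilon_0\sim N(0,\sigma^2/2)$ is independent of $\mathbf x$.

A *selection* $\pi$ is made as follows. The group of level 1 is active. In every block of an active group we choose one contrast, and the group linked to that contrast becomes active. Let $T_k$ be the set of covariates on which the chosen contrasts of level $k$ are positive, and let $T_\pi=\bigcup_kT_k$. There are $G_k=g_1\cdots g_k$ active blocks at level $k$, so $|T_k|=G_km_k/2$.

**Lemma 4.1.** *Under $P_0$, Assumption 2.1 holds and $Ey^2=\sigma^2$. For every selection, $E(y\mid\mathbf x_{T_\pi})=\mathbf x^T\beta_\pi$, where $\beta_\pi$ is supported on $T_\pi$ and equals $f_k/\sqrt{|T_k|}$ on $T_k$, with*
$$f_k=\frac\sigma{\sqrt{\kappa_+}}\,\frac{\sinh((H+1-k)\theta)}{\sinh((H+1)\theta)}\ \ge\ c_0\sigma e^{-\theta k},\qquad c_0=\frac{1-e^{-2\theta}}{\sqrt{\kappa_+}}.$$

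The same law can thus be read as the exogenous model (4.1), or as model (1.1) with support $T_\pi$ and $x_o$ endogenous.

### 4.2 Sample size

**Theorem 4.1** (Necessary condition). *(i) There is $t_0=t_0(\kappa)$ with the following property. If $t\ge t_0$, $p\ge t^4$ and*
$$n\le\frac{Kt}{(\log t)^{6\theta+1}},\tag{4.2}$$
*then there is a law $P_0$ of the form (4.1) under which every valid rule satisfies*
$$E|\hat M|\ge\big(1-\alpha-(\log t)^{-1/2}\big)(p-t^4).$$

*(ii) For every $n$, $\mathcal N_n\ge\frac14\,p\,e^{-2n/K}$.*

The covariates counted in (i) are the free ones. Each is independent of the response and of all other covariates, yet must be retained with probability close to $1-\alpha$.

The proof takes each block size to be about the square root of the previous one. The depth is then of order $\log\log t$, so the signal loses only a power of $\log t$ on its way down. At the same time, the overlap of two random selections is a subcritical branching process.

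### 4.3 Number of retained covariates

**Theorem 4.2.** *If $p\ge2e^\Psi$, then $\mathcal N_n\ge K^{-C}e^\Psi$ for every $n$.*

Since $\delta$ in Theorem 3.2 is arbitrary, the constant $1/(4\theta)$ in $\Psi$ is exact.

### 4.4 Over-identified models

In a Gaussian law every submodel is linear, whereas Fan and Liao assume that $\beta_0$ is identified. They suggest using the squared covariates as additional instruments, which leads to the equations
$$E(y-\mathbf x^T\beta)x_j=E(y-\mathbf x^T\beta)x_j^2=0\quad\text{for all }j\in\operatorname{supp}\beta.\tag{4.3}$$
Let $\mathcal P^{\rm id}$ consist of the pairs in $\mathcal P$ for which $\beta_0$ is the only nonzero solution of (4.3), and $\epsilon$ is normal and independent of $\mathbf x_S$.

**Theorem 4.3.** *Theorems 2.1, 4.1 and 4.2 remain true when $\mathcal P$ is replaced by $\mathcal P^{\rm id}$ in the definitions of validity and of $\mathcal N_n$.*

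Identification alone therefore does not lower the threshold. The theorem does not cover the stronger assumption that false supports violate (4.3) by a fixed margin, which Fan and Liao (2014) use to study the global minimum.

## 5 Conclusion

When only the important covariates are exogenous, sure screening is still possible without instruments and without conditions on marginal correlations. It requires about $K\min\{s,K\}$ observations in addition to the usual $(K+s)\log p$. With fewer, essentially nothing can be discarded. With more, layered screening keeps a set whose size is free of $p$ and optimal on the logarithmic scale.

The two bounds on the sample size differ by a power of $\log(sK)$, and we have not determined the exact power. The procedure uses bounds on $s$, $d$, $\sigma$ and $\kappa$, and its constants are conservative. Our proofs rely on linearity, so they do not cover the logit and probit cases of Fan and Liao's model.

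## A Proofs for Section 3

For $u>0$, let
$$F_u=\sum_{k\ge1}\min\{\log\lambda,(\log K-2uk)_+\}.$$
The summand is nonincreasing in $k$, and its integral over $k\in(0,\infty)$ is $\theta\Psi/u$. Hence
$$\theta\Psi/u-\log\lambda\le F_u\le\theta\Psi/u.\tag{A.1}$$

### A.1 Proof of Theorem 3.1(i)

Let $v=E\mathbf xx_l$ be a column of $\Gamma$. Then $\|v\|^2=E(v^T\mathbf x)x_l\le\sqrt\kappa\,\|v\|(Ex_l^2)^{1/2}$, so $\|v\|\le\kappa$. Since $D(j,M)\le\|\Gamma_{j,M}\|$, it follows that $\sum_jD(j,M)^2\le\kappa^2|M|$.

Put $Y_k=\sum_{i<k}\mu^{k-1-i}|M_i|$. Then $|M_{k-1}|\le Y_k$ and $\sum_jA_k(j)\le\kappa^2Y_k$. Therefore
$$Y_{k+1}=\mu Y_k+|M_k|\le(\mu+1+\kappa^2/\tau_{r_k})Y_k.$$
As $Y_1\le s+1$ and $|M_L|\le Y_{L+1}$, the first inequality follows.

Write $|r|=\sum_kr_k$. Using $\sum_r2^{-\delta|r|}\le(1-2^{-\delta})^{-L}$ and $L\le C\log K$, we obtain
$$\bar N\le(s+1)C^L\sum_{r\in\mathcal R}2^{(1+\delta)|r|}\le sK^C\max_{r\in\mathcal R}2^{(1+2\delta)|r|}.$$

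Fix $r\in\mathcal R$ and let $z_k=2^{r_k}$. Then $\sum_kz_k\le\bar t+L\le C\lambda\log K$. Also $z_k\le CKe^{-2\vartheta k}$, because $(B/d)^2e^{-2\vartheta k}\ge1$ for $k\le L$. The inequality $\log z\le\min\{\log\lambda,\log z\}+z/\lambda$ and (A.1) give
$$|r|\log2\le F_\vartheta+C\log K\le(1+\delta)\Psi+C\log K.$$
Finally, $(1+2\delta)(1+\delta)\le1+5\delta$. Q.E.D.

### A.2 Proof of Theorem 3.1(ii)

The score $D(j,M)$ is nondecreasing in $M$. So the upper bound in (3.3) gives $\hat M_k(r)\subset M_k(r)$ for $r\in\mathcal R$, by induction on $k$.

Let $\bar{\mathbf x}=(x_0,\dots,x_p)^T$. Define $w\in\mathbb R^{p+1}$ by $w_0=-R$ and $w_j=\beta_{0j}-\beta_j^\circ$ for $j\ge1$. Then $w^T\bar{\mathbf x}=-\epsilon$ and $\|w\|\le2R$. Let $T=S\setminus M_0$. The vector $w$ is supported on $M_0\cup T$, and $|w_j|\ge d$ on $T$. By (3.1), $|T|\le\bar t$.

**Step 1: choice of the profile.** Suppose $r_1,\dots,r_{k-1}$ have been chosen, so that $\hat M_{k-1}$ and $\hat A_k$ are defined. Let
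$$N_k(i)=\#\{j\in T\setminus\hat M_{k-1}:\hat A_k(j)\ge\tau_i\}.$$
Take $r_k$ to be the largest $i\ge0$ with $N_k(i)\ge2^i-1$. The set $U_k=T\cap(\hat M_k\setminus\hat M_{k-1})$ then has at least $2^{r_k}-1$ elements.

Each $j\in T\setminus\hat M_k$ with $\hat A_k(j)>0$ satisfies $\tau_i\le\hat A_k(j)<\tau_{i-1}$ for some $i>r_k$. For such $i$ we have $N_k(i)<2^i$. Hence
$$\sum_{j\in T\setminus\hat M_k}\hat A_k(j)\le\sum_{i\ge1}2^i\tau_{i-1}=\eta^2.\tag{A.2}$$

**Step 2: the induction.** We prove by induction on $h=1,\dots,L+1$ that
$$\|w_{T\setminus\hat M_{h-1}}\|\le Be^{-\vartheta h}.\tag{A.3}$$
Assume this for all smaller indices. Then $|U_k|\le(B/d)^2e^{-2\vartheta k}$ for $k<h$, and $\sum_k|U_k|\le\bar t$. So $(r_1,\dots,r_{h-1},0,\dots,0)\in\mathcal R$. It follows that $\hat M_i\subset M^*$ for $i<h$, and (3.3) applies to these sets.

Write $w=v_0+\dots+v_h$, where $v_0$ is the restriction of $w$ to $M_0$, $v_k$ is its restriction to $U_k$ for $1\le k<h$, and $v_h$ is its restriction to $T\setminus\hat M_{h-1}$. Put
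$$Q_{ki}=E(v_k^T\bar{\mathbf x})(v_i^T\bar{\mathbf x}),\qquad\omega_k=e^{\vartheta k}\|v_k\|,\qquad W^2=\sum_{k=1}^h\omega_k^2.$$
It suffices to show that $W\le B$. The induction hypothesis and $\omega_0\le2R\le B$ give
$$\sum_{i<h}\|v_i\|\le B/(1-e^{-\vartheta}).\tag{A.4}$$

**Step 3: the weighted moment equations.** For $k\ge1$, $v_k$ is supported on $S$. Thus $\sum_{i=0}^hQ_{ki}=-E(v_k^T\bar{\mathbf x})\epsilon=0$. Multiply by $e^{2\vartheta k}$, sum over $k\ge1$, and use the symmetry of $Q$:
$$0=\sum_{k,i\ge1}e^{\vartheta(k+i)}\cosh(\vartheta(k-i))\,Q_{ki}+\sum_{k\ge1}e^{2\vartheta k}Q_{k0}.\tag{A.5}$$

Let $\phi(l)=\cosh^2(\vartheta/2)-(-1)^l\sinh^2(\vartheta/2)$. The vectors $u_\pm=\sum_{k\ge1}(\pm1)^ke^{\vartheta k}v_k$ lie in $\mathbb R^p$ and have norm $W$. By Assumption 2.1,
$$\sum_{k,i\ge1}e^{\vartheta(k+i)}\phi(k-i)Q_{ki}=\cosh^2\frac\vartheta2\;u_+^T\Sigma u_+-\sinh^2\frac\vartheta2\;u_-^T\Sigma u_-\ \ge\ \gamma W^2.$$
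Now $\phi(l)=\cosh(\vartheta l)$ for $|l|\le1$, and $0\le\cosh(\vartheta l)-\phi(l)\le e^{\vartheta|l|}/2$ for $|l|\ge2$. Subtracting (A.5) gives
$$\gamma W^2\le e^{2\vartheta}|Q_{10}|+\sum_{0\le i\le k-2}e^{2\vartheta k}|Q_{ki}|.\tag{A.6}$$

**Step 4: the right side of (A.6).** Since $E(v_0^T\bar{\mathbf x})^2\le(1+\kappa)\omega_0^2$, the first term is at most $e^\vartheta(1+\kappa)W\omega_0$.

Let $i\le k-2$. Either $i=0$, or $v_i$ is supported on at most $\bar t$ elements of $\hat M_i$. In both cases
$$|(\Gamma v_i)_j|\le D(j,\hat M_i)\|v_i\|\le(\hat D(j,\hat M_i)+2\xi)\|v_i\|.$$
The support of $v_k$ lies in $T\setminus\hat M_{k-1}$, so (A.2) yields
$$\sum_{j\in\operatorname{supp}v_k}\hat D(j,\hat M_i)^2\le\eta^2\mu^{-(k-2-i)}.$$
Also $\|v_k\|_1\le\|v_k\|^2/d$. By the Cauchy–Schwarz inequality and the definitions of $\eta$ and $\mu$,
$$e^{2\vartheta k}|Q_{ki}|\le\frac\gamma8\,2^{-(k-i-2)}\omega_k\omega_i+\frac{2\xi}d\,\omega_k^2\|v_i\|.$$

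For each $l\ge2$ we have $\sum_k\omega_k\omega_{k-l}\le W(W+\omega_0)$. Using this, (A.4) and the definition of $\xi$ in (A.6), we get
$$\gamma W^2\le e^\vartheta(1+\kappa)W\omega_0+\frac\gamma4W(W+\omega_0)+\frac\gamma4W^2.$$
Hence $W\le(2e^\vartheta(1+\kappa)/\gamma+1/2)\,\omega_0\le B$, which proves (A.3).

Taking $h=L+1$ shows that $r\in\mathcal R$ and $\|w_{T\setminus\hat M_L}\|<d$. Therefore $T\subset\hat M_L(r)$. Q.E.D.

### A.3 Proof of Theorem 3.2

Let $\ell=\log(p/\alpha)$. We use two standard facts.

(F1) If $Z_1,\dots,Z_n$ are i.i.d. products of two variables whose $\psi_2$ norms are at most $2\nu$, then $P(|\bar Z-EZ_1|>z)\le2\exp(-nz^2/C)$ for $0<z\le1$. This is Bernstein's inequality (Vershynin (2018), Lemma 2.7.7 and Corollary 2.8.3).

(F2) Let $\mathbf A$ have $n$ independent isotropic rows whose linear forms in unit directions have $\psi_2$ norm at most $\nu$. For any bounded set $\mathcal V$, with probability at least $1-2e^{-z^2}$,
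$$\sup_{v\in\mathcal V}\big|\|\mathbf Av\|-\sqrt n\|v\|\big|\le C\Big(E\sup_{v\in\mathcal V}|\mathbf g^Tv|+z\sup_{v\in\mathcal V}\|v\|\Big),$$
where $\mathbf g$ is standard normal (Liaw et al. (2017)).

**Lemma A.1.** *Under (3.4), the pilot satisfies (3.1) with probability at least $1-\alpha/2$.*

*Proof.* By (F1), $\beta_0$ is feasible with probability at least $1-\alpha/4$. Let $\tilde\beta$ be the solution and $\Delta=\tilde\beta-\beta_0$. On this event $\|\tilde\beta\|_1\le\|\beta_0\|_1$, so $\|\Delta\|_1\le2\sqrt s\|\Delta\|$. Also $\|\mathbf X\Delta\|\le2\sigma\sqrt{2n_1}$, where $\mathbf X$ is the design matrix of the first subsample.

Apply (F2) to $\mathbf X\Sigma^{-1/2}$ and $\mathcal V=\{\Sigma^{1/2}u:\|u\|=1,\ \|u\|_1\le2\sqrt s\}$. The expected supremum is at most $C\sqrt{s\log p}$. So, with probability at least $1-\alpha/4$, every $u$ with $\|u\|_1\le2\sqrt s\|u\|$ satisfies
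$$\|\mathbf Xu\|\ge(\sqrt{n_1}-C\sqrt{s\ell})\|u\|\ge\tfrac12\sqrt{n_1}\|u\|.$$
Thus $\|\Delta\|\le6\sigma$. Since $\beta^\circ$ is a best $s$-sparse approximation to $\tilde\beta$, we have $\|\beta^\circ-\beta_0\|\le2\|\Delta\|$. Q.E.D.

Condition on a first subsample for which (3.1) holds. Then $M^*$ is fixed, $|M^*|\le\bar N$, and $\|u^T\bar{\mathbf x}\|_{\psi_2}\le2\nu\|u\|$. By Theorem 3.1, it suffices to show that, with probability at least $1-\alpha/2$,
$$|\tilde D(j,M)-D(j,M)|\le\xi\quad\text{for all }j\text{ and all }M_0\subset M\subset M^*.$$
Indeed, $\hat D$ is then accurate and the procedure does not stop early. We treat the two entries of the maximum separately. Each of the four bounds in (A.7) and (A.8) is made to fail with probability at most $\alpha/8$.

A norm in $\mathbb R^m$ is at most twice the largest inner product with a $1/2$-net of the unit sphere, and such a net needs at most $5^m$ points. Apply (F1) with a union bound over $j$, over the at most $\bar N^{\bar t}$ subsets of $M^*$ of size $\min\{\bar t,|M^*|\}$, and over their nets. This gives
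$$\max_j\big\|(\hat\Gamma^{(2)}-\Gamma)_{j,M^*}\big\|_{(\bar t)}\le C\sqrt{\frac{\bar t\log(5\bar N)+\ell}n}.\tag{A.7}$$
Since $\log(5\bar N)\le C\log^2(sK)$ and $\xi\asymp K^{-1/2}$, the right side is at most $\xi$ under (3.4). This handles the second entry.

For the first entry, write $v=\Gamma_{j,M_0}$ and $\Delta_i=\hat\Gamma^{(i)}_{j,M_0}-v$ for $i=2,3$. Let $z=C\sqrt{\ell/n}$ and $z'=C\sqrt{(s+\ell)/n}$. By (F1), simultaneously for all $j$,
$$\|\Delta_2\|\le z',\qquad|\langle v,\Delta_2\rangle|\le z\|v\|,\qquad|\langle v+\Delta_2,\Delta_3\rangle|\le z\|v+\Delta_2\|.\tag{A.8}$$
The first bound uses a net, and the third is obtained conditionally on the second subsample.

Consequently $\hat q=\langle v+\Delta_2,v+\Delta_3\rangle$ satisfies $|\hat q-\|v\|^2|\le2z\|v\|+zz'$, which implies
$$\big|\hat q_+^{1/2}-\|v\|\big|\le2z+\sqrt{zz'}.$$
This is at most $\xi$ once $n\ge C(K\ell+K\sqrt{s\ell})$. That condition follows from (3.4), because
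$$K\sqrt{s\ell}\le\min\{Ks+K\ell,\ K^2+s\ell\}\le Kt+(K+s)\ell.$$
The size bound follows from the stopping rule and the bound on $\bar N$, which does not involve the pilot. Q.E.D.

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

The vectors that appear in links are orthonormal, and each appears in exactly one link. So $J$ has eigenvalues in $\{0,\pm1\}$, and $\Sigma$ has eigenvalues in $\{1,\kappa_+,\kappa\}$. Since $Ex_o^2=\kappa_+$, we have $Ey^2=\sigma^2$.

Write $T=T_\pi$, and let $u_k$ be the unit vector that is constant and positive on $T_k$. A link whose group is inactive contributes nothing to $J_{TT}$. There are $G_k$ links from level $k$ to an active group. For each of them, the restrictions of $h$ and $\chi$ to $T$ are constant on their supports and have norm $2^{-1/2}$, and
$$h^Tu_k=\chi^Tu_{k+1}=(2G_k)^{-1/2}.$$
Summed over these links, the restrictions of $h$ give $(G_k/2)^{1/2}u_k$, and those of $\chi$ give $(G_k/2)^{1/2}u_{k+1}$. Hence
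$$J_{TT}u_k=\tfrac12(u_{k-1}+u_{k+1}),\qquad u_0=u_{H+1}=0.$$

Moreover, $E\mathbf x_Ty=\frac12\kappa_-f_0u_1$ with $f_0=\sigma/\sqrt{\kappa_+}$. So $\sum_kf_ku_k$ solves the normal equations if
$$\kappa_+f_k=\tfrac12\kappa_-(f_{k-1}+f_{k+1})\quad(1\le k\le H),\qquad f_{H+1}=0.$$
The stated $f_k$ satisfy these equations because $\cosh\theta=\kappa_+/\kappa_-$. Under normality the linear projection is the conditional mean. Finally, the ratio of hyperbolic sines is at least $e^{-\theta k}(1-e^{-2\theta})$ for $k\le H$. Q.E.D.

### B.2 Proof of Theorem 4.1

**Part (i).** All limits are as $t\to\infty$ with $\kappa$ fixed, and are uniform in the other parameters.

**Step 1: the design.** Let $V=t/(\log t)^{3\theta+1}$, and choose $H$ with $2^{2^{H-1}}\le V<2^{2^H}$. Put
$$q_k=2^{2^{H-k}},\qquad m_k=4q_k,\qquad g_1=\lfloor V/q_1\rfloor,\qquad g_k=q_k\quad(k\ge2).$$
Then $1\le g_1\le q_1$. Since $q_k=q_{k+1}^2$, the product $G_kq_k$ equals $g_1q_1\in[V/2,V]$ for every $k$. Therefore
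$$|T_k|\le2V,\qquad G_H\ge V/4.$$
Also $\log_2V<2^H\le2\log_2V$. As $2/\log2<3$, it follows that
$$e^{2\theta H}=o\big((\log t)^{3\theta}\big).\tag{B.1}$$

Level 1 has at most $4V$ covariates, and level $k+1$ has at most $4q_k$ times as many as level $k$. Since $\prod_{k<H}q_k\le q_1^2\le V^2$, at most $1+H4^HV^3\le t^4$ covariates are not free.

For large $t$ we have $|T_\pi|+1\le2HV+1\le s$. By Lemma 4.1 and (B.1), every nonzero entry of $\beta_\pi$ is at least $c_0\sigma e^{-\theta H}/\sqrt{2V}\ge2d$. In particular $(P_0,\beta_\pi)\in\mathcal P$.

**Step 2: making a free covariate important.** Let $\bar h_\pi$ be the normalized sum of the $G_H$ contrasts chosen at level $H$. These contrasts belong to no link, so $\Sigma\bar h_\pi=\kappa_+\bar h_\pi$. The variable $z_\pi=\bar h_\pi^T\mathbf x/\sqrt{\kappa_+}$ is standard normal, and
$$Ez_\pi y=0,\qquad Ez_\pi\mathbf x^T\beta_\pi=f_H\sqrt{\kappa_+/2}.$$

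Fix a free covariate $j$ and put $\rho=\sqrt2\,d/f_H$. By (B.1), $\rho^2=o((\log t)^{3\theta}/K)$, which tends to zero. Define $P_{j,\pi}$ by keeping the joint law of all other variables and setting
$$x_j=\sqrt{\kappa_+}\,\big(\rho z_\pi+\sqrt{1-\rho^2}\,\zeta\big),$$
where $\zeta$ is an independent standard normal variable. This changes $\Sigma$ only on the span of $\bar h_\pi$ and $\mathbf e_j$. There the eigenvalues become $\kappa_+(1\pm\rho)$, so Assumption 2.1 holds for large $t$.

Under $P_{j,\pi}$ we have $Ex_j(y-\mathbf x^T\beta_\pi)=-\kappa_+d$. The projection of $x_j$ on $\mathbf x_{T_\pi}$ has variance at most $\kappa_+\rho^2$. Hence its coefficient vector has norm at most $\sqrt{\kappa_+}\rho$, and the residual variance of $x_j$ lies in $[\kappa_+(1-\rho^2),\kappa_+]$.

Now regress $y$ on the covariates in $T_\pi\cup\{j\}$. By the partitioned regression formula, the coefficient of $x_j$ has absolute value in $[d,2d]$. The other coefficients differ from those of $\beta_\pi$ by at most $2d\sqrt{\kappa_+}\rho\le d$. The residual variance is at most $Ey^2=\sigma^2$. Thus $P_{j,\pi}$ satisfies all the assumptions with support $T_\pi\cup\{j\}$, and every valid rule has
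$$P_{j,\pi}(j\in\hat M)\ge1-\alpha.\tag{B.2}$$

**Step 3: the second moment.** Draw $\pi$ by choosing a contrast uniformly and independently in every block. Let $\bar P_j$ be the resulting mixture of the laws $P_{j,\pi}^{\,n}$.

By Mehler's formula, the likelihood ratio of $P_{j,\pi}$ to $P_0$ is
$$\Lambda_\pi=\sum_{i\ge0}\rho^i\,\mathrm{He}_i(z_\pi)\,\mathrm{He}_i(x_j/\sqrt{\kappa_+}),$$
where $\mathrm{He}_i$ are the orthonormal Hermite polynomials. For independent selections $\pi$ and $\pi'$, let $Z_k$ be the number of contrasts of level $k$ that belong to both. Then $E_0z_\pi z_{\pi'}=Z_H/G_H$, and so
$$E_0\Lambda_\pi\Lambda_{\pi'}=(1-\rho^2Z_H/G_H)^{-1}\le\exp(2\rho^2Z_H/G_H).$$
By (4.2), $2n\rho^2/G_H\le8n\rho^2/V=o(1)$. For large $t$, therefore,
$$1+\chi^2(\bar P_j,P_0^n)=E_{\pi,\pi'}(E_0\Lambda_\pi\Lambda_{\pi'})^n\le Ee^{Z_H}.$$

Put $Z_0=1$. Given the first $k-1$ levels, $Z_k$ is binomial with $g_kZ_{k-1}$ trials and success probability $1/(m_k-1)$. We have $g_k/(m_k-1)\le q_k/(4q_k-1)\le2/7$. For $0\le u\le1$ it follows that
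$$E(e^{uZ_k}\mid Z_{k-1})\le\exp\{\tfrac27(e^u-1)Z_{k-1}\}\le e^{uZ_{k-1}/2}.$$
Iterating gives $Ee^{Z_H}\le\exp(2^{-H})$, so $\chi^2(\bar P_j,P_0^n)\le2/\log_2V$.

The total variation distance between $\bar P_j$ and $P_0^n$ is at most half the square root of this bound, and hence at most $(\log t)^{-1/2}$. By (B.2),
$$P_0(j\in\hat M)\ge1-\alpha-(\log t)^{-1/2}.$$
Summing over the free covariates proves (i).

**Part (ii).** This is the standard argument. Under $P_j$, let $\mathbf x\sim N(0,I)$ and $y=dx_j+\epsilon$, with independent $\epsilon\sim N(0,\sigma^2)$. The Kullback–Leibler divergence of $P_j^n$ from $P_1^n$ is at most $n/K$. A valid rule has $P_j(j\in\hat M)\ge1/2$, so the data processing inequality gives
$$n/K\ge-\tfrac12\log P_1(j\in\hat M)-\log2.$$
Thus $P_1(j\in\hat M)\ge\frac14e^{-2n/K}$ for every $j$. Q.E.D.

### B.3 Proof of Theorem 4.2

Let $c_1=\min\{1,c_0^2,2\theta\}$ and $\bar m_k=c_1\min\{\lambda,Ke^{-2\theta k}\}$. Let $H$ be the number of $k\ge1$ with $\bar m_k\ge2$. The sum $F_\theta$ has at most $\log K/(2\theta)$ nonzero terms, and those with $k>H$ are at most $\log(2/c_1)$. By (A.1),
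$$\Psi-C\log K\le\sum_{k\le H}\log\bar m_k\le\Psi.\tag{B.3}$$
If $H=0$, the claim follows from the trivial bound $\mathcal N_n\ge1-\alpha$.

Otherwise, take $g_k=1$ and let $m_k$ be the largest power of two not exceeding $\bar m_k$. The design uses at most $2\prod_km_k\le2e^\Psi\le p$ covariates. Since $\lambda\ge2$ in this case,
$$|T_\pi|\le c_1\lambda H\le\lambda\log K=t\le s.$$
By Lemma 4.1, the coefficients on $T_k$ are at least $c_0\sigma e^{-\theta k}/\sqrt{m_k}\ge d$. So $(P_0,\beta_\pi)\in\mathcal P$ for every selection $\pi$.

Under $P_0$, a valid rule therefore retains each element of $\bigcup_\pi T_\pi$ with probability at least $1-\alpha$. This union meets every block of level $H$. The number of such blocks is
$$\prod_{k<H}(m_k-1)\ge K^{-1}\prod_{k\le H}(\bar m_k/4)\ge K^{-C}e^\Psi,$$
by (B.3). Q.E.D.

### B.4 Proof of Theorem 4.3

**Lemma B.1.** *Let $(P,\beta_0)\in\mathcal P$, where $P$ is a centered nondegenerate Gaussian law and $\beta_0\ne0$. Then there are laws $P_u$ with $(P_u,\beta_0)\in\mathcal P^{\rm id}$ that converge to $P$ in total variation as $u\downarrow0$.*

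*Proof.* For $U\subset\{1,\dots,p\}$, let $\epsilon_U$ be the population residual of $y$ on $\mathbf x_U$. No $x_j$, and no $\epsilon_U\ne\epsilon$, is proportional to $\epsilon$. We can therefore choose a standard normal linear form $\zeta$ in $(y,\mathbf x)$ that is uncorrelated with $\epsilon$ and correlated with each of these finitely many variables.

Fix an odd function $\psi$ with $|\psi|\le1$, $E\zeta\psi(\zeta)=0$ and $E\zeta^3\psi(\zeta)\ne0$. A suitable combination of $\sin\zeta$ and $\sin2\zeta$ will do. For $0<u\le0.4$, let $P_u$ have density $1+u\psi(\zeta)$ with respect to $P$.

The second moments are unchanged because $\psi$ is odd. Under $P$, $\epsilon$ is independent of $(\mathbf x_S,\zeta)$. So under $P_u$ it keeps its law and remains independent of $\mathbf x_S$. Every linear form $Z$ with $EZ^2=1$ has $E_u\exp(Z^2/4)\le1.4\sqrt2<2$, which gives Assumption 2.3.

Clearly $\beta_0$ solves (4.3) under $P_u$. Let $\beta\ne0$ be any solution, with support $U$. The first set of equations gives $y-\mathbf x^T\beta=\epsilon_U$. Decomposing each linear form into a multiple of $\zeta$ and an independent remainder, we find for $j\in U$ that
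$$E_u\epsilon_Ux_j^2=u\,E[\zeta^3\psi(\zeta)]\;E[\zeta\epsilon_U]\;(E\zeta x_j)^2.$$
This vanishes only if $\epsilon_U=\epsilon$, that is, only if $\beta=\beta_0$. Q.E.D.

For fixed $n$ and $p$, both $P(S\subset\hat M)$ and $E|\hat M|$ are continuous in total variation. So a rule that is valid on $\mathcal P^{\rm id}$ is valid at every pair covered by Lemma B.1. Its expected size at such a pair is at most its supremum over $\mathcal P^{\rm id}$.

The proofs of Theorems 4.1 and 4.2 use only such pairs. The upper bounds hold on the smaller class as well, so the proof of Theorem 2.1 below applies unchanged. Q.E.D.

## C Proof of Theorem 2.1

We have $K\asymp n^{2b}$ and $t\asymp n^{a'}$. The exponent $2b+a'$ of $Kt$ is strictly increasing in $b$ and equals one at $b=b^*$.

(i) Condition (4.2) holds for large $n$, and $t^4=o(p)$. Apply Theorem 4.1(i) and the bound $\mathcal N_n\le(1-\alpha)p$.

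(ii) Here $n/K=o(\log p)$. Apply Theorem 4.1(ii).

(iii) For each fixed $\delta$, condition (3.4) holds for large $n$. Moreover,
$$\Psi=(1+o(1))\frac{a'(4b-a')}{4\theta}\log^2n,\qquad\log(sK)=O(\log n),$$
and $p\ge2e^\Psi$ eventually. Apply Theorems 3.2 and 4.2, and then let $\delta\downarrow0$. Q.E.D.
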